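\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\R}{\ensuremath{\mathbb R}}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Bringing a biased flexible formation of autonomous agents to rest.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Biased range sensors generically keep an undirected rigid formation in perpetual motion. We ask on which graphs the same first-order gradient law comes to rest for an open set of biases. Call an agent with one neighbor a leaf. In the plane, the condition is that there are at least three leaves and that, after deleting any one agent, every remaining piece contains one of them. On such a graph, for an open set of targets, an arbitrarily small designed bias makes the formation stop, locally exponentially, under all unknown biases up to a fixed fraction of it. On any other connected graph, almost all targets and biases admit no equilibrium close to the desired distances. We also show that three added leaves stop any infinitesimally rigid formation spanning the plane or space in this sense, and that two do not.
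\end{abstract}

\begin{keyword}
Formation control, Distributed control, Flexible formations, Robustness.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Distance-based gradient control lets a team hold a rigid shape without communication or a common frame of coordinates (see \cite{Krick}). Its best known weakness is that the two ends of a link must agree on the length of that link. Small generic disagreements send an infinitesimally rigid formation along a circle in the plane (\cite{Mou}) and along a helix in space (\cite{Sun}). The standard remedies change the controller, either by adding estimators (\cite{Est}) or by making the links directed. The recent theory of \cite{Geo} treats both the motion and these remedies for a wide class of controllers. Its description of the motion assumes an exponentially stable unbiased shape, which for distance control means infinitesimal rigidity.

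Flexible formations behave differently. \cite{Tri} showed that a chain of three agents straightens and \emph{stops} if the middle agent has the same positive bias on both of its links. This rest depends on exact tuning, since no equilibrium remains once the two biases differ in magnitude. \cite{Flex} extended the analysis to other flexible graphs through an eigenvalue test, and also attached orbiting agents to an unbiased rigid formation. \cite{Pham} studied unbiased rigid formations with one pendant agent, and \cite{Chen} steered a rigid formation through mismatches among a few agents. To our knowledge, the following question has not been raised. \emph{On which graphs can a biased formation come to rest when its biases are not known exactly?}

We answer it for all connected graphs, with the agents in the plane. The graph must have at least three agents of degree one, called leaves, and deleting one agent must never produce a piece without a leaf. Sufficiency is local, uses a small designed bias, and holds for an open set of targets. Necessity holds for almost every target and covers all equilibria with small distance errors. We then show that every infinitesimally rigid formation spanning the plane or space can be stopped by three added leaves, with no change in the control law and with deliberate biases at only three agents. Two leaves are not enough.

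The mechanism is simple. A bias on the link to a leaf acts as a thrust of fixed size that points at the leaf. A leaf moves only along its link, so it swings behind like a trailer when the formation drifts. The thrust then turns against the drift, and it keeps turning until the drift is gone. The bearings of the leaves thus play the role of the integrator states in an estimator.

Section \ref{sec: model} sets up the model. Section \ref{sec: no} proves necessity by a dimension count, and Section \ref{sec: yes} proves sufficiency. Section \ref{sec: rigid} deals with rigid formations. It includes a design with more leaves, on short links, whose initial bearings only need to be separated from each other. An example is solved in Section \ref{sec: ex}, and Section \ref{sec: con} concludes.

\section{Biased formations on an arbitrary graph}
\label{sec: model}

\subsection{Gradient control with biased ranges}

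Let $G=(V,E)$ be a connected simple graph with $n\ge2$ agents and $m$ links. A configuration $p$ consists of positions $p_i\in\R^D$, $D\in\{2,3\}$, with neighbors at distinct points. For neighbors $i\sim j$ put
\[
\ell_{ij}\dfb\|p_j-p_i\|,\quad \hat z_{ij}\dfb\frac{p_j-p_i}{\ell_{ij}},\quad P_{ij}\dfb I-\hat z_{ij}\hat z_{ij}^T .
\]
The Jacobian $R(p)$ of the vector of lengths $\ell(p)\in\R^m$ is the rigidity matrix. A configuration is \emph{regular} if the rank of $R$ is constant near it. It is \emph{infinitesimally rigid} if every $\xi\in\ker R(p)$ has the form $\xi_i=v+\Omega p_i$ with $\Omega$ skew-symmetric.

A target configuration $p^*$ gives the desired distances $d=\ell(p^*)$ and the errors $e=\ell(p)-d$. Agent $i$ measures its range to $j$ with a constant bias $\mu_{ij}$, so $\mu\in\R^{2m}$ and
\begin{equation}
\dot p_i=\sum_{j\sim i}(e_{ij}+\mu_{ij})\hat z_{ij}.
\label{eq: sys}
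\end{equation}
With $F_i(p,s)\dfb\sum_{j\sim i}s_{ij}\hat z_{ij}$ for $s\in\R^{2m}$, this reads
\begin{equation}
\dot p=-R(p)^Te+F(p,\mu).
\label{eq: compact}
\end{equation}
The straightening chain of \cite{Tri} is the path $1,2,3$ with $\mu_{21}=\mu_{23}>0$ and $\mu_{12}=\mu_{32}=0$. By an \emph{equilibrium} we always mean $\dot p=0$, so a shape that travels or rotates does not count.

\subsection{Robust stopping}

We write $\mu=c(\sigma+\delta)$, where $\sigma$ is a designed pattern, $c>0$ is a gain, and $c\delta$ is the unknown sensor error.

\begin{defn}
System (\ref{eq: sys}) \emph{stops robustly} at a configuration $q$ with pattern $\sigma$ if there are $r,c_0,\kappa,C>0$ with the following property. Whenever $0<c\le c_0$ and
\[
\gamma\dfb\|p^*-q\|+\|p(0)-q\|+\|\delta\|\le r,
\]
the solution converges to an equilibrium $p^\infty$, and for all $t\ge0$
\begin{gather*}
\|p(t)-q\|\le C\gamma,\qquad \|e(p^\infty)\|\le Cc\gamma,\\
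\|p(t)-p^\infty\|\le C\gamma\exp(-\kappa ct).
\end{gather*}
\end{defn}

Since $r$ does not depend on $c$, the designed bias only has to be a fixed multiple of a bound on the sensor errors. No better order is possible. Indeed, summing (\ref{eq: sys}) at an equilibrium gives $\sum_{ij\in E}(\mu_{ij}-\mu_{ji})\hat z_{ij}=0$, which fails if one mismatch exceeds all the others together.

\begin{defn}
A connected graph $G$ is \emph{leafy} if it has at least three leaves and, for every agent $x$, each component of $G-x$ contains a leaf of $G$.
\end{defn}

Every tree other than a path is leafy, and so is a $2$-connected graph with leaves attached at three different agents. Paths and $2$-connected graphs are not leafy.

\section{Formations that cannot stay at rest}
\label{sec: no}

Call an agent \emph{flat} if all its links are parallel. For fixed $p$, the equation $\dot p_i=0$ is affine in the biases of agent $i$ and involves no other biases. In the plane it has rank one if $i$ is flat and rank two otherwise.

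We use two standard facts on a semialgebraic map $f$ with domain $\mathcal A$ (\cite{vdD}, Chapter 4). If all its fibers have dimension at most $k$, then $\dim\mathcal A\le\dim f(\mathcal A)+k$. If all its nonempty fibers have dimension at least $k$, then $\dim f(\mathcal A)\le\dim\mathcal A-k$.

\begin{prop}
\label{pr: no}
Let $D=2$ and suppose that $G$ is not leafy. For almost every $p^*$ there is $\eta>0$ such that, for almost every $\mu\in\R^{2m}$, system (\ref{eq: sys}) has no equilibrium with $\|e\|_1<\eta$.
\end{prop}
\begin{pf}
Let $w\in\{0,\pm1\}^m$ be nonzero. The function $w^T\ell$ is analytic on the connected open set of configurations. It is not identically zero, because its continuous extension fails to be differentiable where just the two ends of a link $k$ with $w_k\ne0$ coincide. Hence $\eta\dfb\min_w|w^Td|$ is positive for almost every $p^*$. If $\|e\|_1<\eta$, then $w^T\ell(p)\neq0$ for all such $w$, and therefore
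\begin{itemize}
\item[$(*)$] no path or cycle whose links are all parallel starts and ends at the same point.
\end{itemize}

If $G$ has at most two leaves, put $Y=Z=V$. Otherwise some $G-x$ has a component $Y$ without leaves of $G$, and we put $Z=Y\cup\{x\}$. In both cases the equations of the agents in $Y$ involve only the positions $p_Z$, and the number $L$ of leaves in $Y$ satisfies
\begin{equation}
2|Z\setminus Y|+L\le2.
\label{eq: two}
\end{equation}
For $S\subseteq Y$, let $\mathcal P_S$ be the semialgebraic set of those $p_Z$ that satisfy $(*)$ and for which $S$ is the set of flat agents in $Y$. We claim that
\begin{equation}
\dim\mathcal P_S\le2|Y|-|S|+2.
\label{eq: dim}
\end{equation}
If $S=Z$, then $S=V$ and all agents lie on one line. This leaves $n+2$ parameters, as claimed.

Otherwise, fix the positions of $Z\setminus S$ and consider a component $K$ of the induced graph $G[S]$. It has a neighbor in $Z\setminus S$. The links meeting $K$ lie on one line, so by $(*)$ they form a tree whose agents are at distinct points. If $K$ has two neighbors in $Z\setminus S$, they determine the line, and $K$ contributes at most $|K|$ parameters. If it has only one, it contributes at most $|K|+1$. In that case $K$ contains an end of the tree, which is a leaf of $G$. Thus $\dim\mathcal P_S\le2|Z\setminus S|+|S|+L$, and (\ref{eq: two}) gives (\ref{eq: dim}).

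For each $p_Z\in\mathcal P_S$, the equations $\dot p_i=0$, $i\in Y$, impose $2|Y|-|S|$ independent conditions on $\mu$. By (\ref{eq: dim}), their solutions $(p_Z,\mu)$ form a set of dimension at most $2m+2$. Every nonempty fiber over $\mu$ has dimension at least three, since a solution can be translated and rotated. The biases that occur therefore form a set of dimension at most $2m-1$. There are finitely many choices of $S$. $\blacksquare$
\end{pf}

\section{Formations that stop robustly}
\label{sec: yes}

\subsection{Stability analysis of the velocities}

The equilibrium depends on the unknown $\delta$ and need not be isolated, even up to rigid motions. We therefore follow Krasovskii's method and use $\|\dot p\|^2$ as a Lyapunov function. Define
\[
Q(p,s;\xi)\dfb\sum_i\sum_{j\sim i}\frac{s_{ij}}{\ell_{ij}}\,\xi_i^TP_{ij}(\xi_i-\xi_j).
\]
Since $\dot{\hat z}_{ij}=P_{ij}(\dot p_j-\dot p_i)/\ell_{ij}$, differentiating (\ref{eq: sys}) gives
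\begin{equation}
\frac12\frac{\mathrm d}{\mathrm dt}\|\dot p\|^2=-\|R\dot p\|^2-c\,Q(p,s;\dot p),
\label{eq: kras}
\end{equation}
where $s_{ij}=(e_{ij}+\mu_{ij})/c$. Moreover, whatever the biases are, $\dot p$ lies in the subspace
\[
W(p)\dfb\{\xi: P_{ij}\xi_i=0\text{ for each leaf $i$ and $j\sim i$}\}.
\]

\begin{defn}
A pair $(q,\sigma)$ is \emph{balanced} if $F(q,\sigma)=0$. It is a \emph{brake} if it is balanced and $Q(q,\sigma;\xi)>0$ for all nonzero $\xi\in W(q)\cap\ker R(q)$.
\end{defn}

This is modelled on the prestress stability of \cite{CW}. Here, however, $\sigma$ is not symmetric, and the positivity must also control motions of the formation as a whole.

\begin{lem}
\label{lem: ineq}
(i) If $q$ is regular, there is $\lambda>0$ such that $\|R(p)^Te\|\ge\lambda\|e\|$ for all $p$ and $p^*$ near $q$.

(ii) If $(q,\sigma)$ is a brake, there is $\kappa>0$ such that
\[
\|R(p)\xi\|^2+c\,Q(p,s;\xi)\ge\kappa c\|\xi\|^2,\quad \xi\in W(p),
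\]
for all $(p,s)$ in a fixed neighborhood of $(q,\sigma)$ and all small $c>0$. In particular, every balanced pair near a brake is a brake.
\end{lem}
\begin{pf}
(i) By the constant rank theorem, $\ell$ maps a neighborhood of $q$ onto an embedded submanifold whose tangent space at $\ell(p)$ is $\operatorname{im}R(p)$. The vector $e$ is a short chord of it with one end at $\ell(p)$, so its projection onto $\operatorname{im}R(p)$ has norm at least $\|e\|/2$. The nonzero singular values of $R(p)$ are bounded below near $q$.

(ii) Otherwise there are $(p^k,s^k)\to(q,\sigma)$, $c_k\to0$ and unit vectors $\xi^k\in W(p^k)$ with
\[
\|R(p^k)\xi^k\|^2/c_k+Q(p^k,s^k;\xi^k)<1/k.
\]
A limit point of $\xi^k$ is then a unit vector in $W(q)\cap\ker R(q)$ at which $Q(q,\sigma;\cdot)\le0$. $\blacksquare$
\end{pf}

As long as the inequality in (i) holds, (\ref{eq: compact}) gives $\frac{\mathrm d}{\mathrm dt}\|e\|^2\le-\lambda^2\|e\|^2+\|F(p,\mu)\|^2$, and hence
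\begin{equation}
\|e(t)\|\le\|e(0)\|\exp(-\tfrac12\lambda^2t)+\frac1\lambda\sup_{[0,t]}\|F(p,\mu)\|.
\label{eq: layer}
\end{equation}
The exponential equals $c$ at the time $t_c\dfb2\lambda^{-2}\log(1/c)$. Note that $ct_c\to0$ as $c\to0$.

\begin{prop}
\label{pr: stop}
If $(q,\sigma)$ is a brake and $q$ is regular, then (\ref{eq: sys}) stops robustly at $q$ with pattern $\sigma$.
\end{prop}
\begin{pf}
Below, $C$ denotes constants independent of $c$ and $\gamma$. Balance gives, for $p$ near $q$,
\begin{equation}
\|F(p,\mu)\|\le Cc(\|p-q\|+\gamma).
\label{eq: F}
\end{equation}
Put $M(t)=\sup_{[0,t]}\|p-q\|$. While $p$ stays near $q$, equations (\ref{eq: compact}), (\ref{eq: layer}) and (\ref{eq: F}) yield
\[
\|\dot p(t)\|\le C\gamma\exp(-\tfrac12\lambda^2t)+Cc(M(t)+\gamma).
\]
Integrating, $M(t)\le C\gamma+Cct_c(M(t)+\gamma)$ for $t\le t_c$. For small $c_0$ and $r$ the solution thus stays near $q$ up to $t_c$, with
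\begin{equation}
M(t_c)\le C\gamma,\qquad\|\dot p(t_c)\|\le Cc\gamma.
\label{eq: tc}
\end{equation}

Next, Lemma \ref{lem: ineq}(i) and (\ref{eq: compact}) give
\begin{equation}
\lambda\|e\|\le\|\dot p\|+\|F(p,\mu)\|,
\label{eq: eb}
\end{equation}
so the vector $s$ in (\ref{eq: kras}) satisfies
\[
\|s-\sigma\|\le C(\|\dot p\|/c+\|p-q\|+\gamma).
\]
Hence there is $\rho>0$, independent of $c$, such that Lemma \ref{lem: ineq}(ii) applies whenever $\|\dot p\|/c$, $\|p-q\|$ and $\gamma$ are at most $\rho$. For as long as this remains so after $t_c$, (\ref{eq: kras}) and (\ref{eq: tc}) give
\[
\|\dot p(t)\|\le Cc\gamma\exp(-\kappa c(t-t_c)),
\]
and the path travelled after $t_c$ has length at most $C\gamma/\kappa$. For small $r$ these bounds keep the three quantities below $\rho/2$, so they hold for all $t\ge t_c$. The solution therefore converges to an equilibrium. The required bounds on $p(t)$ follow because $ct_c$ is bounded, and the bound on $e(p^\infty)$ follows from (\ref{eq: F}) and (\ref{eq: eb}). $\blacksquare$
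\end{pf}

\subsection{Construction of a brake}

In this subsection $D=2$. We grow the graph one path at a time, as in the ear decomposition of \cite{Whitney}.

The building block is a path $v_0,\dots,v_k$, $k\ge1$, placed in this order on a line with unit normal $\nu$. Its \emph{unit pattern} is $\sigma_{v_jv_{j\pm1}}=1$ for $0<j<k$ and zero otherwise, and it is balanced. Put $y_j=\nu^T\xi_{v_j}$. If $y_0=y_k=0$, summation by parts shows that this pattern has
\begin{equation}
Q=\sum_{j=1}^k\frac{(y_j-y_{j-1})^2}{\ell_{v_{j-1}v_j}}.
\label{eq: string}
\end{equation}
If we also set $\sigma_{v_0v_1}=1$, then (\ref{eq: string}) needs only $y_k=0$. When $R\xi=0$, all the $\xi_{v_j}$ have the same component along the line.

\begin{lem}
\label{lem: ear}
Every leafy graph has a brake in which the agents are at distinct points, and each flat agent other than a leaf has exactly two neighbors and lies between them.
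\end{lem}
\begin{pf}
We construct such a brake on a growing induced subgraph $G[S]$, all of whose leaves are leaves of $G$.

\emph{First step.} Fix three leaves, and take a tree in $G$ that contains them and has the fewest agents. It consists of three arms that meet at a hub, and each arm is an induced path. Let $S$ be its set of agents. Place the arms on three rays at $120$ degrees. Give each arm its unit pattern, and give the hub the value $1$ on the first link of each arm. This is balanced.

For $\xi\in W\cap\ker R$, the form $Q$ is a sum of three expressions (\ref{eq: string}). If it vanishes, all the $y_j$ vanish on each arm. The velocity of the hub is then parallel to all three rays, so it is zero, and $\xi=0$ follows. The condition on flat agents holds because a link between two arms is parallel to neither.

\emph{Choice of a path.} Call the agents in $S$ old, and suppose $S\ne V$. Take an old agent $v_0$ with a neighbor $v_1\notin S$. Since $G$ is leafy, some path in $G-v_0$ leads from $v_1$ to a leaf. Stop it just before it first enters $S$, if it does. We obtain a path $v_0,\dots,v_k$ in which only $v_0$ is old, and $v_k$ either is a leaf or has an old neighbor $b\ne v_0$. Choose a shortest path with these properties. It is induced.

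\emph{Extension step.} Place the path on a line through $q_{v_0}$ that contains no other old agent. Keep the new agents off every line through two old agents. Extend the old pattern $\sigma$ by zero, and let $\sigma'$ be the unit pattern of the path.

On the space $W\cap\ker R$ of the enlarged graph, $Q(q,\sigma;\xi)\ge0$, with equality only if $\xi$ vanishes on the old agents. For such a $\xi$, the components of the $\xi_{v_j}$ along the line are zero, and $y_0=0$. Also $y_k=0$, either because $v_k$ is a leaf or because the link $v_kb$ is not parallel to the line. By (\ref{eq: string}), $Q(q,\sigma';\xi)>0$ unless $\xi=0$. Compactness of the unit sphere now shows that $(q,\sigma+\epsilon\sigma')$ is a brake for small $\epsilon>0$.

An old agent that gains a neighbor is not flat, by the placement. Neither is a new agent with a neighbor outside the path. Since the path is induced, the condition on flat agents is preserved. $\blacksquare$
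\end{pf}

Straight paths may make this configuration irregular, which the next lemma corrects. A \emph{self-stress} is a vector $\omega\in\ker R^T$. It vanishes on the links of a leaf and of a non-flat agent of degree two. At an agent of degree two that lies between its neighbors, it has equal values on the two links.

\begin{lem}
\label{lem: reg}
Every leafy graph has a brake $(q,\sigma)$ with $q$ regular and the agents at distinct points.
\end{lem}
\begin{pf}
We use induction on $n$. Let $X$ be the set of agents of degree at least three. Let $H$ be the multigraph obtained from $G$ by suppressing all agents of degree two. It has no loops, since deleting the base of a loop would cut off a piece without leaves.

For loopless multigraphs, being leafy is unaffected by subdividing an edge $ab$. Indeed, deleting an old vertex gives corresponding components with the same leaves. Deleting the new vertex disconnects the graph only if $ab$ was a bridge, and each side of a bridge is already a component left by deleting $a$ or $b$. In particular, $H$ is leafy.

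A \emph{thread} is a path of $G$ with both ends in $X$ and a nonempty interior of agents of degree two. It is an edge of $H$. Call a thread $T$ with ends $a,b$ \emph{redundant} if $a$ and $b$ are connected in $H-T$ and remain so after deleting any one other vertex.

\emph{Case 1: some thread $T$ is redundant.} Removing the edge $T$ keeps $H$ connected, creates no leaf, and does not split a component of any $H-x$. So $H-T$ is leafy, and so is the graph $G'$ obtained by deleting the interior of $T$ from $G$. By induction, $G'$ has a brake as in the statement. Restore $T=(v_0,\dots,v_k,b)$ by the extension step of Lemma \ref{lem: ear}. Near the resulting configuration, $v_k$ is a non-flat agent of degree two, so every self-stress vanishes along $T$. The rank of $R$ is thus the rank for $G'$ plus $k+1$, which is locally constant.

\emph{Case 2: no thread is redundant.} Take the brake of Lemma \ref{lem: ear}. Move the agents of $X$ slightly, so that no three of them are collinear and the rigidity matrix of $G[X]$ has its maximal rank. Move each maximal run of flat agents of degree two so that it stays on the segment between its two outer neighbors. The flat agents remain balanced. The links of any other agent span the plane, so a small change of its own entries of $\sigma$ restores its balance. By Lemma \ref{lem: ineq}(ii) we still have a brake $(q,\sigma)$.

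A self-stress $\omega$ at $q$ is supported on $G[X]$ and on straight threads, and it is constant along each of these threads. It can therefore be viewed as a self-stress of $H$. Let $T$ be a straight thread with ends $a,b$. If $a$ and $b$ are disconnected in $H-T$, translate the component of $a$ along $q_b-q_a$. Otherwise some $x\in X$ separates them in $H-T$, and we rotate the component of $a$ about $q_x$. To first order this motion preserves the lengths of all edges of $H-T$. It changes the length of $T$, in the second case because $q_x,q_a,q_b$ are not collinear. A self-stress is orthogonal to every first-order change of lengths, so $\omega$ vanishes on $T$.

Thus all self-stresses at $q$ are self-stresses of $G[X]$, and these form a space of the least possible dimension. At every configuration, the self-stresses of $G[X]$ are self-stresses of $G$. Hence $R$ has its maximal rank at $q$, and $q$ is regular. $\blacksquare$
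\end{pf}

We can now state the characterization.

\begin{thm}
\label{th: main}
Consider (\ref{eq: sys}) in the plane on a connected graph $G$.

(a) If $G$ is leafy, the system stops robustly, with a suitable pattern, at some configuration of distinct points.

(b) If $G$ is not leafy, it stops robustly nowhere. Moreover, for almost every target there is $\eta>0$ such that almost every $\mu$ admits no equilibrium with $\|e\|_1<\eta$.
\end{thm}
\begin{pf}
Part (a) follows from Lemma \ref{lem: reg} and Proposition \ref{pr: stop}. The second claim of (b) is Proposition \ref{pr: no}. It implies the first, because robust stopping gives, for an open set of targets and every $\eta>0$, an open set of biases that admit an equilibrium with $\|e\|_1<\eta$. $\blacksquare$
\end{pf}

\begin{remark}
For a tree, the construction of Lemma \ref{lem: ear} gives a brake for any prescribed lengths, and $R$ always has full row rank. So a tree other than a path can be stopped robustly for all desired distances.
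\end{remark}

\begin{remark}
In general, (a) cannot hold for almost all desired distances. Take a cycle $a,i,j,b$ with two leaves at $a$ and one at $b$, which is leafy. Let $d_{ab}<1/2$, and let the other three sides be close to $1$. For small $e$ neither $i$ nor $j$ can be flat, so an equilibrium requires $\mu_{ij}=\mu_{ji}$.
\end{remark}

\section{Stopping a prescribed rigid formation}
\label{sec: rigid}

Let $D\in\{2,3\}$. Fix an infinitesimally rigid formation whose positions $q_i$ affinely span $\R^D$, and call it the \emph{core}. The links of each of its agents span $\R^D$. Otherwise, moving that agent alone in a direction normal to its links would be a nonzero infinitesimal rigid motion that vanishes on a hyperplane, which is impossible.

\subsection{Three leaves}

Choose three non-collinear agents of the core, labelled $a=1,2,3$, and take their centroid as the origin. Attach to each a leaf $a'$ at
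\[
q_{a'}=q_a+h_a\,q_a/\|q_a\|,
\]
with any $h_a>0$. Choose the entries of $\sigma$ at these three agents so that
\begin{equation}
\sigma_{aa'}=\|q_a\|,\qquad\sum_{j\sim a,\ j\ne a'}\sigma_{aj}\hat z_{aj}=-q_a,
\label{eq: design}
\end{equation}
and set all other entries to zero.

\begin{thm}
\label{th: three}
With these three leaves, (\ref{eq: sys}) stops robustly at $q$ with the pattern (\ref{eq: design}). If instead at most two leaves are attached to the core, in any way, then for almost every $\mu$ there is no equilibrium with the core near its desired shape.
\end{thm}
\begin{pf}
The pair $(q,\sigma)$ is balanced. The rigidity matrix of the core has maximal rank and each leaf adds one to the rank, so $q$ is regular. Let $\xi\in W\cap\ker R$. On the core $\xi_i=v+\Omega q_i$, so $P_{aj}(\xi_a-\xi_j)/\ell_{aj}=-\Omega\hat z_{aj}$ for core links. Using (\ref{eq: design}) and $q_1+q_2+q_3=0$, we obtain
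\begin{align*}
Q&=\sum_{a=1}^3\Big(\xi_a^T\Omega q_a+\frac{\|q_a\|}{h_a}\|P_{aa'}\xi_a\|^2\Big)\\
&=\sum_{a=1}^3\Big(\|\Omega q_a\|^2+\frac{\|q_a\|}{h_a}\|P_{aa'}\xi_a\|^2\Big).
\end{align*}
If $Q=0$, then $\Omega$ vanishes on a plane, so $\Omega=0$ because $D\le3$. Then $v$ is parallel to both $q_1$ and $q_2$, so $v=0$. The velocities of the leaves vanish too, since $\xi\in W\cap\ker R$. Thus $(q,\sigma)$ is a brake, and Proposition \ref{pr: stop} applies.

Now suppose there are $k\le2$ leaves. Near the desired shape, each agent of the core imposes $D$ independent conditions on $\mu$, and each leaf imposes one. The pairs $(p,\mu)$ with $\dot p=0$ thus form a set of dimension at most $2m+k(D-1)$. Each nonempty fiber over $\mu$ contains all rotated and translated copies of a configuration, so it has dimension at least $D(D+1)/2>2(D-1)$. The biases that occur form a set of dimension less than $2m$. $\blacksquare$
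\end{pf}

\subsection{Leaves with unprepared bearings}

Theorem \ref{th: three} asks the leaves to start near given bearings. With more leaves we can drop this requirement, and the pattern no longer depends on the shape. Let $A$ be a set of $D$ affinely independent agents of the core. Attach three leaves to each $a\in A$, all with desired distance $h$. Put $\sigma_{aj}=1$ when $j$ is a leaf of $a$, and set all other entries to zero.

The proof uses the fact that trailers of equal length with a common hitch turn by a common M\"obius transformation (see \cite{Foote}, and \cite{WS} for the same structure in oscillator arrays). We need only the identity
\begin{equation}
(u-w)^T(uu^T-ww^T)=\tfrac12\|u-w\|^2(u+w)^T
\label{eq: mob}
\end{equation}
for unit vectors $u$ and $w$.

\begin{thm}
\label{th: wide}
For every $\theta\in(0,1)$ there is $h_0>0$ such that each $h\in(0,h_0]$ admits $r,c_0>0$ with the following property. Let $0<c\le c_0$ and $\|\delta\|\le r$. Suppose that initially the core is within $r$ of its target, the leaf distances are within $r$ of $h$, and $\|\hat z_{aj}-\hat z_{ak}\|\ge\theta$ for any two leaves $j,k$ of the same agent $a$. Then the solution converges exponentially to an equilibrium whose core is within $O(c)$ of a congruent copy of its target.
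\end{thm}
\begin{pf}
The constants $\lambda,C,C_1,C_2$ below depend only on the core and $A$. Whenever the core is close to a congruent copy of its target, its distance from the nearest copy is at most $C\|e\|$, by infinitesimal rigidity. Furthermore,
\begin{gather}
\|R^Te\|\ge\lambda\|e\|,\nonumber\\
\|\xi\|^2\le C_1\Big(\|R\xi\|^2+\sum_{a\in A}\|\xi_a\|^2\Big),\quad\xi\in W(p).\label{eq: pin}
\end{gather}
The first inequality follows from Lemma \ref{lem: ineq}(i) for the core, since the block of $R^Te$ at a leaf $j$ of $a$ has norm $|e_{aj}|$. The second holds because no nonzero infinitesimal rigid motion vanishes on $A$, and $\|\xi_j\|\le\|\xi_a\|+\|R\xi\|$ for such a leaf.

\emph{Initial transient.} We have $\|F(p,\mu)\|\le Cc$. Take $r$ and $c_0$ small in terms of $h$ and $\theta$. By (\ref{eq: layer}), the solution then exists for all time, the core stays close to its shape, and the leaf distances stay in $[h/2,2h]$. Also, with $s$ as in (\ref{eq: kras}),
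\begin{equation}
\|e\|\le Cc,\quad\|s\|\le C\qquad(t\ge t_c).
\label{eq: late}
\end{equation}
Up to $t_c$ the agents travel at most $C(r+ct_c)$, so the separations $\|\hat z_{aj}-\hat z_{ak}\|$ are still at least $\theta/2$ at $t_c$.

\emph{A storage function.} Define
\[
U\dfb\sum_{a\in A}\sum_{\{j,k\}}\log\frac{2}{\|\hat z_{aj}-\hat z_{ak}\|},
\]
where the inner sum runs over the three pairs of leaves of $a$. Every term is nonnegative, and $U(t_c)\le U_0\dfb3D\log(4/\theta)$. In the region $U\le U_0+1$ all separations are bounded below in terms of $\theta$.

Since $\dot p\in W(p)$, we have $\dot{\hat z}_{aj}=-P_{aj}\dot p_a/\ell_{aj}$. If $\ell_{aj}=\ell_{ak}=h$, then (\ref{eq: mob}) gives
\[
\frac{\mathrm d}{\mathrm dt}\log\|\hat z_{aj}-\hat z_{ak}\|=\frac1{2h}(\hat z_{aj}+\hat z_{ak})^T\dot p_a .
\]
Summing over the pairs and allowing for the distance errors, we get in this region
\[
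|h\dot U+F(p,\sigma)^T\dot p|\le C'\|e\|\|\dot p\|,
\]
where constants $C'$ may depend on $h$ and $\theta$. Put $\Phi=\frac12\|e\|^2+chU\ge0$. As $e^T\dot e=(F(p,\mu)-\dot p)^T\dot p$, for $t\ge t_c$ in the same region we have
\begin{equation}
\dot\Phi\le-\|\dot p\|^2+C'c(r+c)\|\dot p\|.
\label{eq: phi}
\end{equation}

\emph{Decay at low speed.} Suppose that $t\ge t_c$, $U\le U_0+1$, $\|\dot p\|\le c/4$ and $r\le1/8$. For a leaf $j$ of $a$ we have $|s_{ja}|=\|\dot p_j\|/c$, so
\[
s_{aj}=s_{ja}+1+\delta_{aj}-\delta_{ja}\ge1/2.
\]
Three distinct unit vectors cannot all be parallel. By compactness, the sum of $P_{aj}$ over the leaves of $a$ is therefore at least $\beta I$, with $\beta>0$ depending only on $\theta$ and $D$. By (\ref{eq: late}), for $\xi\in W(p)$,
\[
Q(p,s;\xi)\ge\frac{\beta}{4h}\sum_{a\in A}\|\xi_a\|^2-C_2\|\xi\|^2.
\]
Choose $h_0$ and $c_0$ so that $\beta/(4h_0)$ and $1/c_0$ are at least $C_1(C_2+1)$. Then (\ref{eq: kras}) and (\ref{eq: pin}) give
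\begin{equation}
\frac{\mathrm d}{\mathrm dt}\|\dot p\|^2\le-2c\|\dot p\|^2.
\label{eq: decay}
\end{equation}

\emph{Convergence.} Fix $\eta\in(0,1/4]$ so small that $U$ changes by less than $1/2$ along any path of length $\eta$ on which $U\le U_0+1$ and the leaf distances are at least $h/2$. Reduce $r$ and $c_0$ so that $C'(r+c)\le\eta/2$ in (\ref{eq: phi}), and so that $\|e(t_c)\|^2\le ch$.

From $t_c$ on, as long as $\|\dot p\|>\eta c$, inequality (\ref{eq: phi}) gives $\dot\Phi\le-\eta^2c^2/2$, which keeps $U\le U_0+1/2$. Since $\Phi\ge0$, there is a time $t_1\ge t_c$ at which $\|\dot p\|\le\eta c$ and $U\le U_0+1/2$. After $t_1$, inequality (\ref{eq: decay}) holds until $U$ reaches $U_0+1$. It bounds the length of the path by $\eta$, so this never happens. Hence $\dot p$ decays exponentially, and (\ref{eq: late}) gives the bound on the final shape. $\blacksquare$
\end{pf}

\section{Example}
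\label{sec: ex}

Let the core be an equilateral triangle of circumradius one in the plane, labelled counterclockwise. The design (\ref{eq: design}) is $\sigma_{aa'}=1$ and $\sigma_{a,a\pm1}=1/\sqrt3$. Add an unknown error $\epsilon$ to each $\mu_{a,a+1}$ and subtract it from each $\mu_{a,a-1}$. Without the leaves and the designed bias, the triangle spins forever with angular velocity $\epsilon$.

With the leaves, consider a symmetric configuration. Let the sides have a common error $e_0$, and let each leaf be at its desired distance, at a counterclockwise angle $\phi$ from the outward radius. The tangential and radial components of $\dot p_a$ are
\[
\epsilon+c\sin\phi,\qquad c\cos\phi-c-\sqrt3\,e_0 .
\]
For $|\epsilon|<c$ and small $c$, all six agents are therefore at rest when
\[
\phi=-\arcsin\frac{\epsilon}{c},\qquad e_0=\frac{\sqrt{c^2-\epsilon^2}-c}{\sqrt3}.
\]
The leaves trail by exactly the angle that cancels the error, although no agent knows $\epsilon$.

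\section{Conclusions}
\label{sec: con}

In the plane, the biased gradient law can stop robustly precisely on the leafy graphs. The chain of three agents misses this class by one leaf. For infinitesimally rigid formations spanning the plane or space, three leaves with a small designed bias locally remove the motion caused by sufficiently small unknown biases. They do not remove the small distortion of the shape. It remains open to characterize the graphs in space, and to describe all the desired distances for which a given leafy graph can be stopped.

\end{document}
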